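\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\nrank}{nrank}

\title{Warm-Starting PCA in a Single Pass:\\ Optimality of a Power Iteration and a Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far one can improve the initialization of \cite{shamir}, where a single power iteration gives squared correlation about $1/\rho$ with the leading eigenvector of a covariance matrix of numerical rank $\rho$. We prove that in the worst case, every one-pass algorithm with $\rho^{2-\epsilon}$ bits of memory attains only $\Ocal(1/\rho)$, even if the leading eigenvalue exceeds the others by an arbitrarily large constant factor. In particular, in dimension $d$, a pass with $d^{2-\epsilon}$ bits can be no better than a random guess, up to a constant. We also show that when the factor is large enough, $\tilde{\Ocal}(d+\rho^2)$ bits give correlation close to $1$. Thus, with nearly linear memory, the best possible guarantee jumps from a constant to $\Theta(1/\rho)$ at $\rho\approx\sqrt{d}$.
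\end{abstract}

\section{Introduction}

Let $X=(\bx_1,\ldots,\bx_n)$ be a $d\times n$ matrix, and let $A=\frac1nXX^\top$ have eigenvalues $s_1\geq s_2\geq\ldots$ and leading eigenvector $\bv_1$. We are interested in finding a \emph{warm start} for PCA, namely a unit vector $\bw$ whose \emph{overlap} $\inner{\bv_1,\bw}^2$ is large.

The overlap of the initial point matters in the analysis of stochastic methods. Shamir \cite{shamir} proves exponential convergence of VR-PCA from overlap $\frac12$, and bounds the time to get there by a polynomial in the inverse of the initial overlap. A random vector has overlap about $1/d$. Lemma 1 of \cite{shamir} shows that multiplying it once by $A$ raises this, up to a logarithmic factor, to $1/\nrank(A)$, where
\[
\nrank(A)=\frac{\norm{A}_F^2}{\norm{A}_{sp}^2}
\]
is the numerical rank. The multiplication reads each column once, in any order, and stores two vectors.

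This is a very simple way to spend a pass over the data, and one may expect to do better with more memory. For instance, $m$ power iterations can be run side by side, and their span then contains a vector with overlap about $m/\nrank(A)$. This suggests that the attainable overlap grows in proportion to the memory.

We show that it does not. For matrices of numerical rank at most $\rho$, our contributions are as follows:
\begin{itemize}
\item In Section \ref{sec:lower}, we prove that every one-pass algorithm with $\rho^{2-\epsilon}$ bits has worst-case expected overlap $\Ocal(1/\rho)$. This holds even if $s_1/s_2$ is an arbitrarily large constant, and with unlimited computation. Throughout this range of memory, a single power iteration is optimal up to a constant factor.
\item In Section \ref{sec:upper}, we show that the exponent $2$ cannot be increased. When $s_1/s_2$ is a large constant, one pass with $\tilde{\Ocal}(d+\rho^2)$ bits gives overlap close to $1$, so that VR-PCA needs no burn-in phase.
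\end{itemize}

The closest earlier work is by Price and Xun \cite{px}, on streaming PCA in arbitrary order. Writing $R=s_1/s_2$, they show that nearly linear memory suffices when $R$ is a large multiple of $\log n\log d$, which Kacham and Woodruff \cite{kw} improved to $\log^2d$. Their lower bound for general algorithms concerns high accuracy: overlap $1-\frac{1}{CR^2}$ requires $\Omega(d^2/R^3)$ bits. They rule out overlap $0.9$ at large $R$ only for mergeable summaries, and \cite{kw} rule out constant overlap for Oja's method with a fixed step size. For constant $R$ and $d^{2-\epsilon}$ bits, we lower the general bound on the overlap from $1-\frac{1}{CR^2}$ to $\Ocal(1/d)$, which is the smallest possible order. Bounds of this order are known for algorithms restricted to a constant number of matrix-vector products \cite{ser}. Quadratic memory bounds are also known for finding approximate null vectors \cite{dks}, but there the instances do not have a constant eigengap.

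\section{Preliminaries and Notation}

Vectors are written in bold. The spectral and Frobenius norms are $\norm{\cdot}_{sp}$ and $\norm{\cdot}_F$, and $P_E$ is the orthogonal projection on a subspace $E$.

A \emph{one-pass algorithm with $S$ bits} keeps a state in $\{0,1\}^S$. It reads $\bx_1,\ldots,\bx_n$ in order, and replaces the state each time by a function of the state and the current column. Its output is a unit vector determined by the last state. These functions are arbitrary measurable maps. They may depend on the time step, and on a read-only random string which does not count as memory.

\section{The Limits of a Single Pass}\label{sec:lower}

We first record the guarantee of a power iteration in the form we need. It is a variant of Lemma 1 in \cite{shamir}. Let $\bg$ be a vector of random signs and $\bw=A\bg/\norm{A\bg}$. By the Paley--Zygmund inequality, $\inner{\bv_1,\bg}^2\geq\frac12$ with probability at least $\frac1{12}$. By Markov's inequality, $\norm{A\bg}^2\leq24\norm{A}_F^2$ with probability at least $\frac{23}{24}$. Both events hold with probability at least $\frac1{24}$, so
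\begin{equation}\label{eq:power}
\E\inner{\bv_1,\bw}^2~\geq~\frac{1}{24\cdot48\,\nrank(A)}.
\end{equation}
Our main result is a matching bound for all algorithms.

\begin{theorem}\label{thm:main}
For every $R\geq1$ and $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds whenever $C\leq\rho\leq d$. There is a distribution over matrices $X$ with at most $\rho$ columns, each a unit vector in $\reals^d$, for which
\begin{itemize}
\item $\nrank(A)\leq\rho$ and $s_1\geq Rs_2$ with probability $1$.
\item The output $\bw$ of any one-pass algorithm with at most $\rho^{2-\epsilon}$ bits satisfies
\[
\E\inner{\bv_1,\bw}^2~\leq~\frac{C}{\rho}.
\]
\end{itemize}
\end{theorem}

By applying the theorem to each column, we also get $\E\norm{W^\top\bv_1}^2\leq Ck/\rho$ for algorithms which output a $d\times k$ matrix $W$ with orthonormal columns.

The hard stream consists of orthonormal bases of a constant number of random subspaces, which share one hidden direction. It is a rotation-invariant version of the instance used against mergeable summaries in \cite{px}. The difficulty is that the state can carry a great deal of information about $\bv_1$. An algorithm which merely stores $m$ columns knows a subspace containing a vector of overlap about $m/\rho$, and $m$ can be nearly $\rho^{1-\epsilon}$. We must show that no such vector can be \emph{identified}. This calls for a bound on the spectral norm of the posterior second moment of $\bv_1$, which a bound on mutual information does not provide.

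The proof, in Subsection \ref{subsec:main}, expands the posterior in spherical harmonics. We show that high degrees can be discarded, because restricting to the next random subspace damps them faster than a bounded memory can build them up. What remains is the conditional expectation of a polynomial of constant degree in random projections, and such a polynomial has no outlying eigenvalue. The combination of random restrictions, spherical harmonics and hypercontractivity in communication lower bounds is due to Klartag and Regev \cite{kr}. Truncating a likelihood ratio by degree is familiar from the low-degree method (see \cite{kwb}). Here, the validity of the truncation is derived from the memory constraint.

\section{Crossing the Memory Threshold}\label{sec:upper}

With about $\rho^2$ additional numbers, one can maintain a two-sided sketch of the covariance matrix, as done for eigenvalue estimation by Andoni and Nguyen \cite{an}. The sketch is too small to hold $\bv_1$. However, once a constant fraction of the variance along $\bv_1$ has arrived, it supplies a good vector from which to perform a power iteration on the rest of the stream. Algorithm \ref{alg} finds this moment by doubling.

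\begin{algorithm}[ht]
\caption{Sketch, then iterate}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} Sketch size $k$
\STATE Let $\Phi,\Psi$ be $k\times d$ matrices of independent uniform $\pm1/\sqrt{k}$ entries; set $Y=0$, $J=-\infty$
\FOR{$t=1,\ldots,n$}
\STATE $Y\leftarrow Y+(\Phi\bx_t)(\Psi\bx_t)^\top$ and $J\leftarrow\max\{J,\lfloor\log_2\norm{Y}_{sp}\rfloor\}$
\STATE Discard the pairs $(\by_j,\bz_j)$ with $j<J-1$
\FOR{$j\in\{J-1,J\}$, if $J$ is finite}
\STATE If pair $j$ is new, set $\by_j=0$, and let $\bz_j$ be a leading right singular vector of $Y$, with entries rounded toward zero to multiples of $\frac1{100k}$
\STATE $\by_j\leftarrow\by_j+\bx_t\inner{\Psi\bx_t,\bz_j}$
\ENDFOR
\ENDFOR
\STATE Return $\bw=\by_{J-1}/\norm{\by_{J-1}}$ (or any unit vector, if this is undefined)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a numerical constant $c_0$ such that if $k\geq c_0\log(2n)$, then for every $X\neq0$, with probability at least $0.99$, the output of Algorithm \ref{alg} satisfies
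\[
1-\inner{\bv_1,\bw}^2~\leq~c_0\left(\frac{s_2}{s_1}+\frac{\nrank(A)}{k}\right).
\]
If the entries of $X$ are integers of magnitude at most $U$, the algorithm uses $\Ocal((d+k^2)\log(ndkU))$ bits.
\end{theorem}

The proof is in Subsection \ref{subsec:upper}. The two theorems combine as follows.

\begin{corollary}
Fix $\epsilon\in(0,1)$ and a sufficiently large constant $R$. Consider nonzero $d\times d$ matrices $X$ with integer entries of magnitude at most $d^3$, such that $\nrank(A)\leq\rho$ and $s_1\geq Rs_2$. For some constant $C$ and all $C\leq\rho\leq d$, the best worst-case expected overlap of a one-pass algorithm with $S$ bits is
\[
\begin{cases}
\Theta(1/\rho)&\text{if }~Cd\log d\leq S\leq\rho^{2-\epsilon},\\
\text{at least }0.9&\text{if }~S\geq C(d+\rho^2)\log d.
\end{cases}
\]
\end{corollary}
\begin{proof}
The positive statements follow from Eq.~(\ref{eq:power}), and from Theorem \ref{thm:upper} with $k=\Theta(\rho+\log d)$. For the negative one, take the instance of Theorem \ref{thm:main} with ratio $2R$, pad it with zero columns, round its entries to multiples of $d^{-3}$, and rescale. An algorithm can do this to each column as it arrives. The instance has at most $\rho$ nonzero columns, so the rank remains at most $\rho$. Rounding changes $A$ by $\Ocal(s_1/d^2)$ in spectral norm. Hence the ratio remains at least $R$, and $\bv_1$ moves by $\Ocal(1/d^2)$.
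\end{proof}

In particular, with $\tilde{\Ocal}(d)$ bits, the $1/\rho$ guarantee of \cite{shamir} can be raised to a constant when $\rho\leq\sqrt d$. When $\rho\geq d^{1/2+\epsilon}$, it cannot be raised by more than a constant factor.

These results concern memory rather than runtime, and a finite matrix read in the worst order. They do not cover i.i.d.\ streams. We have not optimized the dependence of $C$ on $R$ and $\epsilon$. We leave open whether Theorem \ref{thm:main} holds all the way to $c\rho^2$ bits, and whether it extends to a constant number of passes.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

Let $T=\max\{16,\lceil8R\rceil\}$. It suffices to treat the case $\rho=d=TD$, with $D$ a large integer, for outputs satisfying $\norm{\bw}\leq1$. Indeed, we can apply this case with $\epsilon/2$, in the largest such dimension not exceeding $\rho$, and pad the columns with zeros. The numerical rank is at most the rank, and hence at most $\rho$.

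Below, $c,C$ denote positive constants which depend only on $T,\epsilon$ and may change from line to line. We assume that $d$ is large enough in terms of $T,\epsilon$. Set
\[
m=\lceil d^{1-\epsilon}\rceil,\qquad S=md,\qquad\bar L=d^{1-\epsilon/2},\qquad\mu=d^{1-\epsilon/4},
\]
so that $d^{2-\epsilon}\leq S\leq\mu^2=d\bar L$. We allow the algorithm $S$ bits.

\subsubsection{Auxiliary Lemmas}

The letter $E$ always denotes a $D$-dimensional subspace of $\reals^d$, and $\E_E$ is expectation over a uniformly random one. Let $B_E=P_E-\frac1TI$, so that $\Tr(B_E)=0$ and $\norm{B_E}_{sp}\leq1$. Let $\sigma$ and $\sigma_E$ be the uniform probability measures on the unit spheres of $\reals^d$ and $E$. We write $\norm{\cdot}_p$ for the norm of $L^p(\sigma)$, and $\norm{\cdot}_E$ for that of $L^2(\sigma_E)$. All functions and measures on the sphere will be even, and we identify a function $u$ with the measure $u\sigma$.

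Let $\Hcal_l$ be the space of homogeneous harmonic polynomials of degree $2l$. We call $l$ the \emph{level}. Let $\Pi_l$ be the orthogonal projection on $\Hcal_l$, let $\Pi_{\leq L}=\sum_{l\leq L}\Pi_l$, and let $\Pi_{>L}=I-\Pi_{\leq L}$. Finally, $\Pi^E_ju$ is the level-$j$ component of the restriction of $u$ to the unit sphere of $E$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] (See \cite{ah}.) $\Hcal_l$ is irreducible under rotations, and has dimension at least $(d-1)^{2l}/(2l)!$. The projection $\Pi_{\leq L}$ has a kernel $Z_L(\inner{\bv,\bv'})$, where $Z_L$ is a polynomial of degree $2L$, and so it extends to measures. On $[-1,1]$,
\[
|Z_L|\leq Z_L(1)=\norm{Z_L(\inner{\bv,\cdot})}_2^2=\sum_{l\leq L}\dim\Hcal_l\leq d^{2L}.
\]
\item[(F2)] (The Funk--Hecke formula and Laplace's integral, see \cite{ah}.) If $(\bv,\bv')$ is a uniformly random pair of unit vectors with inner product $x$, and $y$ is a coordinate of a uniform unit vector in $\reals^{d-1}$, then
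\[
\E[u(\bv)u(\bv')]=\sum_l\norm{\Pi_lu}_2^2~\E_y\big(x+iy\sqrt{1-x^2}\big)^{2l}.
\]
\item[(F3)] (Hypercontractivity \cite{beckner}.) For $r\in(1,2]$, we have $\norm{\Pi_lu}_2\leq(r-1)^{-l}\norm{u}_r$.
\item[(F4)] (The Busemann--Straus--Grinberg inequality, see \cite[Theorem 1.2]{dpp}.) For a bounded Borel set $K$, we have $\E_E(|K\cap E|/\omega_D)^d\leq(|K|/\omega_d)^D$, where $\omega_j$ is the volume of the $j$-dimensional unit ball. Taking the star-shaped set with radial function $g^{1/D}$, and using monotone convergence, we get for all $g\geq0$ that
\[
\Big(\E_E\Big(\int g\,d\sigma_E\Big)^d\Big)^{1/d}\leq\norm{g}_T.
\]
\item[(F5)] (Concentration, see \cite[Chapter 5]{meckes}.) If $Y$ is a function of independent uniform elements of $SO(d)$, and is $a$-Lipschitz in Frobenius norm, then $\E e^{s(Y-\E Y)}\leq e^{Cs^2a^2/d}$ for all real $s$.
\item[(F6)] (Asymptotic freeness \cite{cs}.) Call a word $\omega=(t_1,\ldots,t_k)$ over $\{1,\ldots,T\}$ \emph{reduced} if adjacent letters differ. For independent uniform $E_1,\ldots,E_T$, let $B_\omega=B_{E_{t_1}}\cdots B_{E_{t_k}}$, where the empty word gives $I$. Then $\frac1d\E\Tr(B_\omega)\to0$ as $d\to\infty$, for every fixed nonempty reduced word.
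\end{enumerate}

We measure approximation errors by their effect on the low levels after restriction to a random subspace, using the seminorm
\[
\norm{u}_*=\sup_{J\geq0}~d^{-J}\,\E_E\norm{\Pi_{\leq J}(u\sigma_E)}_2.
\]

\begin{lemma}\label{lem:star}
The following hold.
\begin{enumerate}
\item[(a)] $\norm{u}_*\leq\norm{u}_1$.
\item[(b)] $\norm{u}_*^2\leq\sum_l\theta_l\norm{\Pi_lu}_2^2$, for a non-increasing sequence with $\theta_0=1$ and $\theta_l\leq(2l/D)^l$.
\item[(c)] For $p\in(1,2]$ and $1\leq L\leq d$, we have $\norm{\Pi_{>L}u}_*\leq C^L(L/d)^{cL}\norm{u}_p$, where $c,C$ may also depend on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F1), $\norm{\Pi_{\leq J}(u\sigma_E)}_2\leq d^J\int|u|d\sigma_E$. Averaging over $E$ gives (a).

For (b), draw a uniform $E$, and then $\bv,\bv'$ independently from $\sigma_E$. We have
\[
\E_E\norm{\Pi_{\leq J}(u\sigma_E)}_2^2=\E\left[u(\bv)u(\bv')Z_J(\inner{\bv,\bv'})\right].
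\]
The law of the pair is rotation-invariant, and $x=\inner{\bv,\bv'}$ is distributed as a coordinate of a uniform unit vector in $\reals^D$. Conditioning on $x$ and using (F1) and (F2) gives the inequality with $\theta_l=\E(x^2+(1-x^2)y^2)^l$. The base lies in $[0,1]$, so $\theta_l$ is non-increasing. Both $\E x^{2l}$ and $\E y^{2l}$ are at most $(2l-1)!!/D^l\leq(l/D)^l$, so $\theta_l\leq(2l/D)^l$.

For (c), assume $\norm{u}_p=1$. Put $\tau=(d/L)^{L/4}$, $u'=u\mathbf{1}_{|u|\leq\tau}$ and $u''=u-u'$. By (b),
\[
\norm{\Pi_{>L}u'}_*\leq(2L/D)^{L/2}\tau=(2T)^{L/2}(L/d)^{L/4}.
\]
For $r=(1+p)/2$ we have $\norm{u''}_r\leq\tau^{-(p-r)/r}$. By (a) and (F3),
\[
\norm{\Pi_{>L}u''}_*\leq\norm{u''}_1+\sum_{l\leq L}\norm{\Pi_lu''}_2\leq C^L\tau^{-(p-r)/r}.
\]
Adding the two bounds proves (c).
\end{proof}

The next lemma is the main estimate. Case (a) measures the damping caused by a fresh subspace, and case (c) limits the growth that $S$ bits can produce. The two factors multiply to $(\mu/d)^k$, which is small.

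\begin{lemma}\label{lem:restrict}
Let $0\leq j\leq l\leq\bar L$, $k=l-j$ and $h\in\Hcal_l$. For a distribution $\nu$ over subspaces,
\[
\E_{E\sim\nu}\norm{\Pi^E_jh}_E^2~\leq~C^l\,\Lambda\,\norm{h}_2^2,
\]
where we may take
\begin{enumerate}
\item[(a)] $\Lambda=k!/d^k$, if $\nu$ is uniform.
\item[(b)] $\Lambda=d^k/k!$, for any $\nu$.
\item[(c)] $\Lambda=\mu^k/k!$, if $\nu$ has density at most $8^S$ with respect to the uniform distribution.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the Fischer inner product of polynomials, $\inner{f,g}_\partial=(f(\partial)g)(0)$. It is rotation-invariant, the monomials $\bx^\beta$ are orthogonal with squared norms $\beta!$, and multiplication by $f$ is adjoint to $f(\partial)$. In particular, multiples of $\norm{\bx}^2$ are orthogonal to harmonic polynomials. By Wick's formula, for $f$ homogeneous of degree $2k$ and $B\succeq0$,
\begin{equation}\label{eq:wick}
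\E_{\bg\sim N(0,B)}f(\bg)=\Big\langle\frac{(\bx^\top B\bx/2)^k}{k!},f\Big\rangle_\partial.
\end{equation}
Define $\psi_E=(\bx^\top B_E\bx/2)^k/k!$. Write $[D]_a=D(D+2)\cdots(D+2a-2)$ for the $2a$-th moment of the norm of a standard Gaussian in $\reals^D$.

Let $\phi$ be a homogeneous harmonic polynomial of degree $2j$ on $E$, extended to $\reals^d$ as $\phi(P_E\bx)$, and let $\bg\sim N(0,P_E)$. Since $\phi$ is harmonic, Gaussian integration by parts gives $\E[\phi(\bg)h(\bg)]=\E[(\phi(\partial)h)(\bg)]$. Apply Eq.~(\ref{eq:wick}) with $B=P_E$. Since $h$ is harmonic, we may then replace $P_E$ by $B_E$, and obtain
\begin{equation}\label{eq:pairing}
[D]_{l+j}\int\phi h\,d\sigma_E=\inner{\phi\psi_E,h}_\partial.
\end{equation}
The same integration by parts gives $\norm{\phi}_\partial^2=[D]_{2j}\norm{\phi}_E^2$ and $\norm{h}_\partial^2=[d]_{2l}\norm{h}_2^2$.

Expanding $\phi$ in monomials and using Cauchy--Schwarz,
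\[
\inner{\phi\psi_E,h}_\partial^2\leq\norm{\phi}_\partial^2\sum_{|\beta|=2j}\frac{\inner{\psi_E,\partial^\beta h}_\partial^2}{\beta!}.
\]
Each $\partial^\beta h$ lies in $\Hcal_k$. Also, $\sum_{|\beta|=2j}\norm{\partial^\beta h}_\partial^2/\beta!=\binom{2l}{2j}\norm{h}_\partial^2$, as one checks on monomials. Maximizing Eq.~(\ref{eq:pairing}) over $\phi$ with $\norm{\phi}_E=1$, and then averaging over $E$, we get
\[
\E_{E\sim\nu}\norm{\Pi_j^Eh}_E^2\leq\frac{4^l[D]_{2j}[d]_{2l}}{[D]_{l+j}^2}\,\Lambda_\nu\norm{h}_2^2,
\qquad\text{where}\quad
\Lambda_\nu=\max_{g\in\Hcal_k,\,\norm{g}_\partial=1}\E_{E\sim\nu}\inner{\psi_E,g}_\partial^2.
\]
As $l\leq d/4$, the fraction is at most $4^l(2T)^{2l+2j}\leq C^l$. It remains to show $\Lambda_\nu\leq C^k\Lambda$. This is trivial for $k=0$, so let $k\geq1$.

For two subspaces $E,E'$, the number $\inner{\psi_E,\psi_{E'}}_\partial$ is the coefficient of $z^k$ in
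\begin{equation}\label{eq:det}
\det(I-zB_EB_{E'})^{-1/2}=\exp\Big(\sum_{i\geq1}\frac{z^i}{2i}\Tr\big((B_EB_{E'})^i\big)\Big).
\end{equation}
With a positive semidefinite matrix in place of $B_E$, this follows from Eq.~(\ref{eq:wick}) and the moment generating function of a Gaussian quadratic form. It extends to all symmetric matrices because it is a polynomial identity.

Every trace in Eq.~(\ref{eq:det}) is at most $d$ in absolute value. Thus $\norm{\psi_E}_\partial^2$ is at most the coefficient of $z^k$ in $(1-z)^{-d/2}$, which is at most $d^k/k!$. This proves (b).

If $\nu$ is uniform, the quadratic form defining $\Lambda_\nu$ is rotation-invariant, so by irreducibility all its eigenvalues are equal. Their sum is at most $d^k/k!$. By (F1),
\[
\Lambda_\nu\leq\frac{d^k(2k)!}{k!(d-1)^{2k}}\leq\frac{16^kk!}{d^k},
\]
which proves (a).

For (c), let $E,E'\sim\nu$ be independent, and let $Y=\Tr(B_EB_{E'})$. For fixed $E$ and a uniformly rotated $E'$, this quantity has mean zero and is $2\sqrt d$-Lipschitz in the rotation. By (F5) and the density bound,
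\[
\E e^{\mu|Y|}\leq8^S\cdot2e^{C\mu^2}\leq e^{C'\mu^2}.
\]
Take $z=k/\mu\leq\frac12$. Jensen's inequality gives $\E e^{z|Y|}\leq e^{C'k}$, and we also have $z^2d=k^2/\bar L\leq k$. Replace the first trace in Eq.~(\ref{eq:det}) by $|Y|$ and the others by $d$. The resulting series has nonnegative coefficients which dominate the original ones, so
\[
|\inner{\psi_E,\psi_{E'}}_\partial|\leq z^{-k}\exp\left(z|Y|/2+z^2d/2\right).
\]
Finally, $\Lambda_\nu$ is at most the Frobenius norm of the operator $\E[\psi_E\otimes\psi_E]$. Therefore
\[
\Lambda_\nu\leq\left(\E\inner{\psi_E,\psi_{E'}}_\partial^2\right)^{1/2}\leq(C\mu/k)^k\leq\frac{C^k\mu^k}{k!}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:words}
Fix $\ell$, and let $E_1,\ldots,E_T$ be independent and uniform. With probability at least $1-1/d$, every linear combination $Q$ of products of at most $\ell$ matrices from $\{P_{E_1},\ldots,P_{E_T}\}$ satisfies
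\[
\norm{Q}_{sp}\leq C\norm{Q}_F/\sqrt d.
\]
Here $C$ and the required size of $d$ may also depend on $\ell$.
\end{lemma}
\begin{proof}
We have $B_E^2=\kappa I+(1-\frac2T)B_E$, with $\kappa=\frac1T(1-\frac1T)$. Hence $Q=\sum_\omega a_\omega B_\omega$, where the sum runs over the boundedly many reduced words of length at most $\ell$.

Consider the Gram matrix with entries $\frac1d\Tr(B_\omega^\top B_{\omega'})$. If $\omega,\omega'$ start with different letters, or exactly one of them is empty, the expected entry tends to $0$ by (F6). If they start with the same letter, the identity for $B_E^2$ and (F6) show that, up to $o(1)$, it is $\kappa$ times the expected entry with that letter removed from both words. So the expected Gram matrix tends to the diagonal matrix with entries $\kappa^{|\omega|}$.

Each entry is $C/\sqrt d$-Lipschitz in the rotations defining the subspaces. By (F5), the least eigenvalue of the Gram matrix is at least $\kappa^\ell/2$ with probability at least $1-1/d$. On this event,
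\[
\norm{Q}_{sp}\leq\sum_\omega|a_\omega|\leq C\Big(\sum_\omega a_\omega^2\Big)^{1/2}\leq C'\norm{Q}_F/\sqrt d.\qedhere
\]
\end{proof}

\subsubsection{Main Proof}

\subsubsection*{Part I: The Hard Stream and its Likelihood Ratios}

Draw $\bv\sim\sigma$. Given $\bv$, draw $E_1,\ldots,E_T$ independently and uniformly among the subspaces containing $\bv$. Each pair $(E_t,\bv)$ can equally be generated by drawing a uniform $E_t$ and then $\bv\sim\sigma_{E_t}$. The stream has $T$ blocks, and block $t$ is an orthonormal basis of $E_t$, chosen as a measurable function of $E_t$ alone. We call this the \emph{planted} distribution.

The matrix $XX^\top=\sum_tP_{E_t}$ has the eigenvector $\bv$, with eigenvalue $T$. Inside $\bv^\perp$, we may realize $E_t\cap\bv^\perp$ as the range of a $(d-1)\times(D-1)$ standard Gaussian matrix $W_t$, independently for each $t$. The singular values of an $a\times b$ standard Gaussian matrix with $a\geq b$ lie within $\sqrt b+s$ of $\sqrt a$, with probability at least $1-2e^{-s^2/2}$ \cite{ds}. Since $T\geq16$, with probability at least $\frac12$ all the other eigenvalues of $XX^\top$ are at most
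\[
\frac{\norm{[W_1,\ldots,W_T]}_{sp}^2}{\min_t\sigma_{\min}(W_t)^2}\leq\left(\frac{2.05}{0.73}\right)^2<8.
\]
In that case $\bv_1=\pm\bv$ and $s_1\geq Rs_2$. The distribution in the theorem is the planted one, conditioned on this event. Conditioning at most doubles $\E\inner{\bv,\bw}^2$, so it is enough to bound this expectation by $C/d$ under the planted distribution.

We may fix the algorithm's random string. For $t<T$, let $M_t$ be the state after block $t$. Each value of $M_{t-1}$ partitions the possible subspaces $E_t$ into at most $2^S$ cells, according to the resulting $M_t$. In each partition, merge every cell of uniform measure below $8^{-S}$ into the largest cell. For a given $t$, the small cells of all $2^S$ partitions have total measure at most $2^{-S}$. Since $E_t$ is marginally uniform, merging changes the output with probability at most $T2^{-S}\leq1/d$. We therefore assume that all cells have measure at least $8^{-S}$. We also put $M_T=E_T$, so that $\bw$ is a function of $M_{\leq T}=(M_1,\ldots,M_T)$.

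\emph{From now on, $\E$ refers to running the algorithm on independent uniform subspaces $E_1,\ldots,E_T$.} Under this law, $E_t$ is independent of $M_{\leq t-1}$. Given $M_{\leq t}$, the subspaces $E_1,\ldots,E_t$ are independent, with laws $\nu_1,\ldots,\nu_t$. For $t<T$, the law $\nu_t$ is uniform on the cell determined by $(M_{t-1},M_t)$, and has density at most $8^S$. The law $\nu_T$ is a point mass.

For $t<T$, let $f_t(\bv)$ be the probability that a uniform subspace containing $\bv$ falls in that cell, divided by the measure of the cell. Then $f_t\sigma=\E_{E\sim\nu_t}\sigma_E$ and $\E[f_t(\bv)\mid M_{\leq t-1}]=1$. Define
\begin{equation}\label{eq:F}
F_0=1,\qquad F_t=\E[F_{t-1}\sigma_{E_t}\mid M_{\leq t}].
\end{equation}
For $t<T$ this is the function $f_1\cdots f_t$, while $F_T=F_{T-1}\sigma_{E_T}$ is a measure. Given $\bv$, the planted probability of a value of $M_{\leq T-1}$ is $F_{T-1}(\bv)$ times its probability under independent subspaces. Hence the quantity we need to bound is
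\begin{equation}\label{eq:goal}
\E_{\mathrm{planted}}\inner{\bv,\bw}^2=\E\int\inner{\bv,\bw}^2dF_T(\bv).
\end{equation}

\begin{lemma}\label{lem:crude}
There is a constant $\alpha_0>0$ such that $\E\norm{\Pi_{>L}F_t}_*\leq d^{-\alpha_0L}$ for all $t<T$ and $m\leq L\leq\bar L$.
\end{lemma}
\begin{proof}
Let $q_t=2T^t$, and let $p_t\in(1,2]$ be its conjugate exponent. Fix $1\leq t<T$, and write $p=p_{t-1}$ and $q=q_{t-1}$. If $g\geq0$ and $\norm{g}_{q_t}=1$, then by the density bound and (F4),
\[
\int g^qf_t\,d\sigma\leq\Big(\E_{E\sim\nu_t}\Big(\int g^qd\sigma_E\Big)^d\Big)^{1/d}\leq8^{S/d}\norm{g^q}_T=8^m.
\]
H\"older's inequality for the measure $f_t\sigma$ now gives $\int gF_t\,d\sigma\leq8^{m/q}(\int F_{t-1}^pf_t\,d\sigma)^{1/p}$. Taking the supremum over $g$, and using $p\leq q$, we get
\[
\norm{F_t}_{p_t}^p\leq8^m\int F_{t-1}^pf_t\,d\sigma,
\qquad\text{and so}\qquad
\E\norm{F_t}_{p_t}^p\leq8^m\,\E\norm{F_{t-1}}_p^p.
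\]
Since $p_t\leq p$, Jensen's inequality and induction yield $\E\norm{F_t}_{p_t}^{p_t}\leq8^{tm}$. In particular, $\E\norm{F_t}_{p_T}\leq8^{Tm}$. By Lemma \ref{lem:star}(c),
\[
\E\norm{\Pi_{>L}F_t}_*\leq8^{Tm}C^L(L/d)^{cL}\leq\big(8^TC\,d^{-c\epsilon/2}\big)^L,
\]
and we can take $\alpha_0=c\epsilon/4$.
\end{proof}

\subsubsection*{Part II: Reducing to a Constant Number of Levels}

Lemma \ref{lem:crude} lets us discard the levels above roughly $m$. We now use this to show that a constant number of levels is enough. Given integer cutoffs $L_1,\ldots,L_T$, define two truncated versions of Eq.~(\ref{eq:F}), starting from $G_0=\Gamma_0=1$:
\[
G_t=\Pi_{\leq L_t}\E[G_{t-1}\sigma_{E_t}\mid M_{\leq t}],
\qquad
\Gamma_t=\Pi_{\leq L_t}(\Gamma_{t-1}\sigma_{E_t}).
\]
The second does not involve the algorithm. By induction and the conditional independence of the subspaces,
\begin{equation}\label{eq:cond}
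G_t=\E[\Gamma_t\mid M_{\leq t}].
\end{equation}

\begin{lemma}\label{lem:propagate}
Let $\alpha>0$ and $L_t=b^{T-t}L$, for integers $b\geq1+2/\alpha$ and $L\geq1$. Suppose that $\E\norm{\Pi_{>L_t}F_t}_*\leq d^{-\alpha L_t}$ for $1\leq t<T$. Then for $1\leq t\leq T$,
\[
\E\norm{\Pi_{\leq L_t}F_t-G_t}_2\leq2d^{-(1+\alpha)L_t}.
\]
\end{lemma}
\begin{proof}
The function $F_{t-1}-G_{t-1}$ is independent of $E_t$. By Jensen's inequality and the definition of the seminorm, the left side is at most $d^{L_t}\E\norm{F_{t-1}-G_{t-1}}_*$. This vanishes for $t=1$. For $t>1$, the assumption, Lemma \ref{lem:star}(a) and induction give
\[
\E\norm{F_{t-1}-G_{t-1}}_*\leq d^{-\alpha L_{t-1}}+2d^{-(1+\alpha)L_{t-1}}\leq2d^{-\alpha bL_t}\leq2d^{-(2+\alpha)L_t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
The following hold.
\begin{enumerate}
\item[(a)] If all cutoffs are at most $\bar L$, then $\E\norm{\Pi_lG_t}_2^2\leq C^{l+1}\mu^l/l!$ for all $l$ and all $t<T$.
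\item[(b)] If all cutoffs are bounded by a constant, then $\E\norm{\Pi_l\Gamma_t}_2^2\leq Cd^l$ for all $l$ and all $t\leq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) by induction on $t$, the case $t=0$ being clear. Suppose that $(\E\norm{\Pi_lG_{t-1}}_2^2)^{1/2}\leq a^{l+1}\sqrt{\mu^l/l!}$ for all $l$ and some constant $a$. Let
\[
\gamma_j=\big(\E\norm{\Pi_j^{E_t}G_{t-1}}_{E_t}^2\big)^{1/2}.
\]
Only levels $l=j+k$ of $G_{t-1}$ with $k\geq0$ contribute to $\gamma_j$. Since $E_t$ is uniform and independent of $G_{t-1}$, the triangle inequality and Lemma \ref{lem:restrict}(a) give
\begin{equation}\label{eq:down}
\gamma_j\leq\sum_kC^{j+k}\sqrt{\frac{k!}{d^k}}\;a^{j+k+1}\sqrt{\frac{\mu^{j+k}}{(j+k)!}}
\leq a(Ca)^j\sqrt{\frac{\mu^j}{j!}}\sum_k\Big(Ca\sqrt{\frac\mu d}\Big)^k.
\end{equation}
The last sum is at most $2$, because $\mu/d\to0$.

Next, for $l\leq L_t$ and $h\in\Hcal_l$ with $\norm{h}_2=1$, Cauchy--Schwarz and Lemma \ref{lem:restrict}(c) give
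\begin{align*}
\int hG_t\,d\sigma&=\sum_{j\leq l}\E_{E\sim\nu_t}\int(\Pi_j^Eh)(\Pi_j^EG_{t-1})\,d\sigma_E\\
&\leq\sum_{j\leq l}C^l\sqrt{\frac{\mu^{l-j}}{(l-j)!}}\,\big(\E_{E\sim\nu_t}\norm{\Pi_j^EG_{t-1}}_E^2\big)^{1/2}.
\end{align*}
The right side does not depend on $h$, so it bounds $\norm{\Pi_lG_t}_2$. Its last factor has second moment $\gamma_j^2$, since $\nu_t$ is the conditional law of $E_t$. Using Eq.~(\ref{eq:down}) and $\frac{1}{j!(l-j)!}\leq\frac{2^l}{l!}$, we get
\[
\big(\E\norm{\Pi_lG_t}_2^2\big)^{1/2}\leq\sum_{j\leq l}C^l\sqrt{\frac{\mu^{l-j}}{(l-j)!}}\,\gamma_j\leq(a')^{l+1}\sqrt{\frac{\mu^l}{l!}}
\]
for a new constant $a'$. There are fewer than $T$ steps, so (a) follows.

For (b), repeat the argument with $\Gamma_t$ in place of $G_t$, the point mass at $E_t$ in place of $\nu_t$, and $d$ in place of $\mu$. Case (b) of Lemma \ref{lem:restrict} replaces case (c). The last sum in Eq.~(\ref{eq:down}) is now bounded because it has a bounded number of terms.
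\end{proof}

\begin{lemma}\label{lem:fine}
For every fixed integer $K\geq1$ and all sufficiently large $d$, we have $\E\norm{\Pi_{>K}F_t}_*\leq d^{-\epsilon K/8}$ for $1\leq t<T$.
\end{lemma}
\begin{proof}
Take $b=\lceil1+2/\alpha_0\rceil$ and $L_t=b^{T-t}m$. For large $d$, we have $K\leq m\leq L_t\leq\bar L$. Write
\[
\Pi_{>K}F_t=\Pi_{>L_t}F_t+\Pi_{>K}(\Pi_{\leq L_t}F_t-G_t)+\Pi_{>K}G_t.
\]
By Lemmas \ref{lem:crude}, \ref{lem:propagate} and \ref{lem:star}(a), the expected seminorms of the first two terms sum to at most $2d^{-\alpha_0m}$. For the third, Lemmas \ref{lem:star}(b) and \ref{lem:growth}(a) give
\[
\E\norm{\Pi_{>K}G_t}_*^2\leq\sum_{l>K}\Big(\frac{2l}{D}\Big)^l\frac{C^{l+1}\mu^l}{l!}\leq C\sum_{l>K}\Big(\frac{C'\mu}{d}\Big)^l=\Ocal\big(d^{-\epsilon(K+1)/4}\big).
\]
Taking a square root proves the claim.
\end{proof}

\subsubsection*{Part III: Bounding the Overlap}

We now choose new cutoffs $L_t=b^{T-t}$, with $b=\lceil1+16/\epsilon\rceil$. They are constants, and $L_T=1$. By Lemma \ref{lem:fine}, we can apply Lemma \ref{lem:propagate} with $\alpha=\epsilon/8$, and get
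\[
\E\norm{\Pi_{\leq1}F_T-G_T}_2\leq2/d.
\]
The function $\bv\mapsto\inner{\bv,\bw}^2$ is bounded by $1$, has only levels $0$ and $1$, and is determined by $M_{\leq T}$. By Eq.~(\ref{eq:goal}) and Eq.~(\ref{eq:cond}),
\begin{equation}\label{eq:Q}
\E_{\mathrm{planted}}\inner{\bv,\bw}^2\leq\frac2d+\E[\bw^\top Q\bw]\leq\frac2d+\E\norm{Q}_{sp},
\qquad\text{where}\quad Q=\int\bv\bv^\top\Gamma_T\,d\sigma.
\end{equation}
The matrix $Q$ no longer depends on the algorithm.

We first bound its Frobenius norm. For a symmetric $U$ with $\norm{U}_F=1$, the level-$0$ part of $\bv^\top U\bv$ is $\Tr(U)/d$, which has magnitude at most $1/\sqrt d$. The level-$1$ part has norm at most $\sqrt2/d$. Hence
\[
\norm{Q}_F\leq\frac{\norm{\Pi_0\Gamma_T}_2}{\sqrt d}+\frac{\sqrt2\,\norm{\Pi_1\Gamma_T}_2}{d},
\]
and Lemma \ref{lem:growth}(b) gives $\E\norm{Q}_F^2\leq C/d$.

Next, unwinding the definition of $\Gamma_T$ gives
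\[
Q=\int\bz_T\bz_T^\top\prod_{t=1}^{T-1}Z_{L_t}(\inner{\bz_t,\bz_{t+1}})\;d\sigma_{E_1}(\bz_1)\cdots d\sigma_{E_T}(\bz_T).
\]
Expand the polynomials $Z_{L_t}$ in monomials. Each resulting term is homogeneous in every $\bz_t$, so up to a scalar factor we may replace $\bz_t$ by a Gaussian with covariance $P_{E_t}$. In Wick's formula, each pairing consists of closed loops, which contribute scalar traces, and one path joining the two free indices. The path contributes a product of at most $\ell=1+2\sum_tL_t$ projections. Thus $Q$ has the form required by Lemma \ref{lem:words}. Using Cauchy--Schwarz on the event where that lemma fails,
\[
\E\norm{Q}_{sp}\leq\frac{C\,\E\norm{Q}_F}{\sqrt d}+\sqrt{\frac1d\,\E\norm{Q}_F^2}\leq\frac{C'}{d}.
\]
Substituting into Eq.~(\ref{eq:Q}) proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{subsec:upper}

In this subsection, $c,C$ are numerical constants. For integer inputs, $Y$, $\bz_j$ and $\by_j$ are fixed multiples of integer arrays, whose entries are polynomially bounded in $n,d,k,U$. Only two pairs are stored at any time, which gives the memory bound.

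For the accuracy bound, we divide all covariance matrices, sketches, thresholds and vectors $\by_j$ by $ns_1$. Write
\[
A_t=\frac{1}{ns_1}\sum_{i\leq t}\bx_i\bx_i^\top=a_t\bv_1\bv_1^\top+N_t,
\qquad\text{where}\quad a_t=\bv_1^\top A_t\bv_1.
\]
Then $0=a_0\leq\ldots\leq a_n=1$. Since $0\preceq A_t\preceq A/s_1$, the block of $A_t$ on $\bv_1^\perp$ has norm at most $s_2/s_1$, and the off-diagonal block has norm at most $\sqrt{s_2/s_1}$. Therefore
\[
\norm{N_t}_{sp}\leq2\sqrt{s_2/s_1},\qquad\norm{N_t}_F^2\leq\norm{A_t}_F^2\leq\nrank(A).
\]

For any fixed matrix $B$, with probability at least $1-2e^{-k}$, we have $\norm{B\Psi^\top}_{sp}\leq C(\norm{B}_{sp}+\norm{B}_F/\sqrt k)$, and the same holds for $\Phi$ \cite[Theorem 3.2]{rv}. Apply this to $\Psi$ with $B=N_t$. Then, given $\Psi$, apply it to $\Phi$ with $B=\Psi N_t$, which has rank at most $k$. By Bernstein's inequality, $\norm{\Phi\bv_1}$ and $\norm{\Psi\bv_1}$ lie in $[0.99,1.01]$ with probability at least $1-4e^{-ck}$. By a union bound, with probability at least $0.99$, these two bounds hold, and for all $t$,
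\[
\max\big\{\norm{N_t\Psi^\top}_{sp},\norm{\Phi N_t\Psi^\top}_{sp}\big\}\leq\xi,
\qquad\text{where}\quad\xi=C\sqrt{\frac{s_2}{s_1}+\frac{\nrank(A)}{k}}.
\]
We may assume $\xi\leq0.01$, since otherwise the theorem is trivial for large $c_0$.

The sketch at time $t$ is
\[
Y_t=a_t(\Phi\bv_1)(\Psi\bv_1)^\top+\Phi N_t\Psi^\top,
\]
so $\norm{Y_t}_{sp}$ is within $0.04$ of $a_t$. The final threshold $2^{J-1}$ lies between a quarter and a half of $\max_t\norm{Y_t}_{sp}$, and hence in $[0.24,0.52]$ after our rescaling. Let $\tau$ be the first time at which $\norm{Y_\tau}_{sp}$ reaches it. The returned pair $(\by,\bz)$ is created at time $\tau$, and $a_{\tau-1}\leq0.56$.

The rounding ensures that $\norm{\bz}\leq1$ and $\norm{Y_\tau\bz}\geq0.99\cdot0.24$. On the other hand, $\norm{Y_\tau\bz}\leq1.01|\inner{\Psi\bv_1,\bz}|+0.01$. Thus $|\inner{\Psi\bv_1,\bz}|\geq0.22$. At the end of the pass,
\[
\by=(A_n-A_{\tau-1})\Psi^\top\bz=(1-a_{\tau-1})\inner{\Psi\bv_1,\bz}\bv_1+(N_n-N_{\tau-1})\Psi^\top\bz.
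\]
The first term is a multiple of $\bv_1$ of norm at least $0.09$, and the second has norm at most $2\xi$. Hence $1-\inner{\bv_1,\bw}^2\leq(2\xi/0.09)^2$, as required.\qed

\end{document}
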